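# High-Probability Analysis of Projected Gradient TD Algorithms without Light Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-probability bounds for gradient TD (GTD) algorithms assume light-tailed noise, and in the off-policy case they grow with the largest importance weight. We show that the projected and averaged GTD algorithms of Liu et al. (2015) need no such assumption and no clipping. If the noise has a finite moment of order $p\in(1,2]$, their error has a Poisson-type tail. With a step size matched to the confidence level $\delta$, the value estimation error is $O\big((\log(1/\delta)/n)^{1-1/p}\big)$, which is optimal. With a step size that ignores $\delta$, the exact worst-case price of confidence is a factor $\log(1/\delta)/\log\log(1/\delta)$. Under finite variance alone, the moderate deviations are exactly Gaussian, with the asymptotic covariance of least squares TD. We also give a finite-sample bound for off-policy GTD($\lambda$) with untruncated traces of possibly infinite variance. The main inequality applies to any projected stochastic gradient or descent-ascent method on a bounded convex set.

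## 1 INTRODUCTION

Importance weights allow a learner to evaluate one policy while following another, but they make its updates heavy-tailed. A single weight can be huge, and the products of weights in an eligibility trace can have infinite variance even in a finite MDP. The GTD algorithms of Sutton et al. (2008, 2009) converge in the off-policy setting. Liu et al. (2015) wrote them as stochastic saddle-point methods, added projection and averaging, and proved an error bound that is logarithmic in the failure probability $\delta$. That bound uses the largest weight $\rho_{\max}$ and a light-tail condition, which they describe as necessary for it. When such a condition fails, the usual remedy is to clip the weights or the updates. This paper asks whether their algorithm, left as it is, needs light tails.

There are three reasons to expect that it does. **1)** The standard analysis sums the noise and its squares, and under a moment condition these sums have polynomial tails. **2)** Least squares TD (LSTD) and unconstrained stochastic gradient descent really do have polynomial tails. **3)** On a trajectory, large updates arrive in dependent bursts. Nevertheless, the answer is no. An arbitrarily large sample can only move the iterate to another point of the feasible set, so it costs no more than a restart. Under a moment condition, the *number* of such samples has a light tail.

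Our first contribution is a Poisson-type tail bound for projected stochastic gradient methods under a $p$-th moment condition. It yields the optimal dependence on both $n$ and $\delta$. For GTD with an interior solution, it replaces $\rho_{\max}$ by $(\mathbb E\rho^2)^{1/2}$ and the rate $n^{-1/4}$ by $n^{-1/2}$. Second, we determine the tail behavior in two regimes: it is Poisson in the worst case for the conventional step size, and Gaussian with the sharp constant for larger steps. Finally, we treat eligibility traces, corrupted data and mirror maps.

## 2 PRELIMINARIES

We evaluate a target policy $\pi$, with value function $V$, in an MDP with discount $\gamma\in[0,1)$. The data are transitions $(s_t,a_t,r_t,s_t')$ with $s_t\sim\xi$ and $a_t\sim\pi_b(\cdot|s_t)$, where the behavior policy $\pi_b$ covers $\pi$. They are i.i.d. except in Section 6.1. Write $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)$, $\phi_t=\phi(s_t)\in\mathbb R^d$ and $\Delta\phi_t=\phi_t-\gamma\phi(s_t')$, and let $\Phi\theta$ be the function $\phi(\cdot)^\top\theta$. Set
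$$\hat A_t=\rho_t\phi_t\Delta\phi_t^\top,\qquad \hat b_t=\rho_tr_t\phi_t,\qquad \hat C_t=\phi_t\phi_t^\top .$$
Let $\hat M_t=I$ for GTD and $\hat M_t=\hat C_t$ for GTD2. The corresponding expectations are $A,b,C,M$. Unmarked norms are Euclidean or operator norms, and $\mathbb E_{t-1}$ is expectation given the first $t-1$ transitions.

### 2.1 THE PROJECTED GTD ALGORITHMS

Let $\Theta$ and $Y$ be compact convex sets, and let $Z=\Theta\times Y$ have diameter $D$. Liu et al. (2015) consider the objective and error function
$$L(\theta,y)=\langle b-A\theta,y\rangle-\tfrac12\|y\|_M^2,\qquad \mathrm{Err}(\theta',y')=\max_{y\in Y}L(\theta',y)-\min_{\theta\in\Theta}L(\theta,y').\tag{1}$$
For $z=(\theta,y)$, put $\hat F_t(z)=(-\hat A_t^\top y,\ \hat A_t\theta-\hat b_t+\hat M_ty)$ and $F=\mathbb E\hat F_t=(\nabla_\theta L,-\nabla_yL)$. Their algorithm starts at $z_1\in Z$ and computes
$$z_{t+1}=\Pi_Z\big(z_t-\alpha\hat F_t(z_t)\big),\qquad \bar z_n=(\bar\theta_n,\bar y_n)=\frac1n\sum_{t=1}^nz_t ,\tag{2}$$
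where $\Pi_Z$ is Euclidean projection. The value estimate is $\bar v_n=\Phi\bar\theta_n$.

Since $L$ is convex-concave, $L(\theta_t,y)-L(\theta,y_t)\le\langle F(z_t),z_t-z\rangle$. Jensen's inequality then gives
$$\mathrm{Err}(\bar\theta_n,\bar y_n)\le \mathrm{Gap}_n:=\max_{u\in Z}\frac1n\sum_{t=1}^n\langle F(z_t),z_t-u\rangle .\tag{3}$$

### 2.2 RELATED WORK

The bound of Liu et al. (2015) comes from the light-tailed analysis of Nemirovski et al. (2009). Wang et al. (2017) extended it to Markov data, and Dalal et al. (2020) obtained faster rates for two-time-scale variants. Both assume bounded samples. For off-policy GTD methods with untruncated traces, the results we know are asymptotic (Yu, 2017; S. Liu et al., 2025; Mahadevan et al., 2026).

Under moment conditions, bounds logarithmic in $1/\delta$ have been obtained by changing the algorithm. Nazin et al. (2019) truncate gradients, and Gorbunov et al. (2022) and Sadiev et al. (2023) clip them. In reinforcement learning, Cayci and Eryilmaz (2023) clip TD updates, and Metelli et al. (2021) transform the importance weights.

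The closest works are those of Z. Liu (2025) and Fatkhullin et al. (2025). They show that unmodified projected gradient descent on a bounded set attains the rate $n^{-(1-1/p)}$ *in expectation*. Zhu et al. (2026) prove convergence of unmodified descent-ascent on nonconvex problems with heavy-tailed noise. Lower bounds polynomial in $1/\delta$ for unmodified gradient descent appear in Sadiev et al. (2023) and Fatkhullin et al. (2025). Theorem 1 shows that this behavior disappears for the averaged iterate when the feasible set is fixed and the step size is matched to it. To our knowledge, it is the first logarithmic bound for the unmodified method under a moment condition alone.

Several devices in our proofs are borrowed. The auxiliary sequence in Lemma 1 is from Nemirovski et al. (2009), and the truncation estimates are the usual ones from the analysis of clipping. Appendix B uses the linearization of Polyak and Juditsky (1992), moving comparators (Zinkevich, 2003), and an interior-point bound on reflections in the manner of Tanaka (1979).

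## 3 PROJECTION AS IMPLICIT TRUNCATION

In this section, we compare each step of the algorithm with the step it would have taken under a different noise vector $\tilde w_t$. These vectors appear only in the analysis. Let $G\ge\sup_Z\|F\|$, and define
$$g_t=F(z_t)+\tilde w_t,\qquad z_t'=\Pi_Z(z_t-\alpha g_t),\qquad J_t=\min\{1,\ 2\|z_{t+1}-z_t'\|/D\}.$$

**Lemma 1.** *Let $z_1,\dots,z_{n+1}\in Z$ and $\tilde w_1,\dots,\tilde w_n$ be arbitrary. Put $u_1=z_1$ and $u_{t+1}=\Pi_Z(u_t+\alpha\tilde w_t)$. Then*
$$\alpha n\,\mathrm{Gap}_n\le D^2+n\alpha^2G^2+\sum_{t=1}^n\Big[\tfrac32\alpha^2\|\tilde w_t\|^2+\tfrac12D^2J_t+\alpha\langle\tilde w_t,u_t-z_t\rangle\Big].\tag{4}$$

*Proof.* Fix $u\in Z$. Both $z_{t+1}$ and $z_t'$ lie within distance $D$ of $u$, so $\|z_{t+1}-u\|^2-\|z_t'-u\|^2\le D^2J_t$. Since projection is nonexpansive,
$$2\alpha\langle g_t,z_t-u\rangle\le\|z_t-u\|^2-\|z_{t+1}-u\|^2+\alpha^2\|g_t\|^2+D^2J_t ,\tag{5}$$
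and likewise
$$-2\alpha\langle\tilde w_t,u_t-u\rangle\le\|u_t-u\|^2-\|u_{t+1}-u\|^2+\alpha^2\|\tilde w_t\|^2 .$$
Add the two inequalities, use $\|g_t\|^2\le2G^2+2\|\tilde w_t\|^2$, and sum over $t$. ∎

If we set $\tilde w_t=0$ whenever the true noise is large, the size of that noise does not appear in (4). We control what remains with a form of Bennett's inequality.

**Lemma 2.** *Let $X_1,\dots,X_n$ be adapted, with $X_t\le1$, $\mathbb E_{t-1}X_t\le\mu/n$ and $\mathbb E_{t-1}X_t^2\le\mu/n$. Then, for every real $k\ge\mu$,*
$$\mathbb P\Big(\sum_tX_t\ge k\Big)\le e^{-\mu}(e\mu/k)^k\le e^{2\mu-k}.$$

*Proof.* For $s\ge0$ and $x\le1$, we have $e^{sx}\le1+sx+(e^s-1-s)x^2$. Hence $\mathbb E e^{s\sum X_t}\le e^{\mu(e^s-1)}$, and the probability is at most $e^{\mu(e^s-1)-sk}$. The minimum over $s$ is the first bound. The value at $s=1$ is at most the second. ∎

## 4 FINITE-SAMPLE ANALYSIS

### 4.1 ASSUMPTIONS

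Let $\kappa_t=1+\|\hat A_t\|+\|\hat b_t\|+\|\hat M_t\|$.

**Assumption 1 (Finite moment).** *$\mathbb E\kappa_t^p<\infty$ for some $p\in(1,2]$.*

Under this assumption, the noise $w_t=\hat F_t(z_t)-F(z_t)$ satisfies
$$\mathbb E_{t-1}w_t=0,\qquad \mathbb E_{t-1}\|w_t\|^p\le\sigma^p\tag{6}$$
for a constant $\sigma$. If $\Theta$ and $Y$ lie in the ball of radius $R$ about the origin, one can take $G+\sigma\le3\max(1,2R)(\mathbb E\kappa_t^p)^{1/p}$. With bounded features and rewards, the weights therefore enter only through $\mathbb E\rho_t^p$.

**Assumption 2 (Interior solution).** *$A$ and $C$ are non-singular. The set $Z$ contains the ball of radius $r_0>0$ about $z^*=(\theta^*,0)$, where $\theta^*=A^{-1}b$.*

The second assumption is used only for statements about $\bar\theta_n$ and $\bar v_n$.

### 4.2 HIGH-PROBABILITY ERROR BOUND

**Theorem 1.** *Let $Z$ be any compact convex set of diameter $D$, and let $\|F\|\le G$ on $Z$. Let $z_{t+1}=\Pi_Z(z_t-\alpha(F(z_t)+w_t))$, where the noise satisfies (6). Put $\mu=n(\alpha\sigma/D)^p$. Then, for every $k\ge\mu$,*
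$$\mathbb P\left(\mathrm{Gap}_n>\alpha G^2+\frac{D^2}{\alpha n}\Big(1+\frac52k\Big)\right)\le e^{-\mu}\Big(\frac{e\mu}{k}\Big)^k .\tag{7}$$

*Proof.* Let $x_t=\alpha\|w_t\|/D$, $I_t=\mathbf 1\{x_t>1\}$ and $\tilde w_t=(1-I_t)w_t$. If $I_t=0$, then $z_{t+1}=z_t'$. Hence $J_t\le I_t$, and Lemma 1 gives
$$\mathrm{Gap}_n\le\alpha G^2+\frac{D^2}{\alpha n}\Big(1+\sum_tU_t\Big),\qquad U_t=\tfrac32x_t^2(1-I_t)+\tfrac12I_t+\frac{\alpha}{D^2}\langle\tilde w_t,u_t-z_t\rangle .$$
We have $|U_t|\le\frac52\min(1,x_t)$, $\min(1,x_t)^2\le x_t^p$ and $\mathbb E_{t-1}x_t^p\le\mu/n$.

The vector $u_t-z_t$ is predictable, and $\mathbb E_{t-1}\tilde w_t=-\mathbb E_{t-1}[I_tw_t]$. The last term of $U_t$ thus has conditional mean at most $\mathbb E_{t-1}[x_tI_t]\le\mathbb E_{t-1}[x_t^pI_t]$. It follows that $\mathbb E_{t-1}U_t\le\frac32\mu/n$. Now apply Lemma 2 to $X_t=\frac25U_t$. ∎

**Corollary 1.** *Let $\ell=\log(1/\delta)\in[1,n]$. Each of the following holds with probability at least $1-\delta$.*

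*(a) If $\alpha=\frac{D}{G+\sigma}\,n^{-1/p}$, then for an absolute constant $c$,*
$$\mathrm{Gap}_n\le c\,D(G+\sigma)\,\frac{\ell}{\log(e+\ell)}\;n^{-(1-1/p)} .$$

*(b) If $\alpha=\frac{D}{G+\sigma}\,(\ell/n)^{1/p}$, then*
$$\mathrm{Gap}_n\le10\,D(G+\sigma)\,(\ell/n)^{1-1/p}.$$

*Proof.* In (a) we have $\mu\le1$, and $(e/k)^k\le e^{-\ell}$ when $k$ is a large enough multiple of $\ell/\log(e+\ell)$. In (b) we have $\mu\le\ell$, and we take $k=3\ell$. In both cases, $\alpha G^2$ is absorbed because $1/p\ge1-1/p$. ∎

**Remark.** For $p=2$, the step in (a) has the order used by Liu et al. (2015), whose bound is proportional to $\ell/\sqrt n$. By (3), their conclusion survives the removal of the light-tail condition, and even improves by a factor $\log\ell$. Part (b) says that higher confidence calls for a *larger* step, which lets the iterate recover sooner from an outlier.

### 4.3 FINITE-SAMPLE PERFORMANCE BOUND

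Converting $\mathrm{Err}$ into a value error costs Liu et al. (2015) a square root. Working with $\mathrm{Gap}_n$ avoids this loss.

**Proposition 1.** *Under Assumption 2, on every sample path,*
$$\|\bar v_n-\Phi\theta^*\|_\xi\le\frac{\|C\|^{1/2}}{r_0}\Big(\|A^{-1}\|+\|A^{-1}MA^{-\top}\|\Big)\,\mathrm{Gap}_n .$$

*Proof.* The map $F$ is affine, and $\langle F(z),z-z^*\rangle=\|y\|_M^2\ge0$. Taking $u=z^*-r_0v$ in (3), with $v$ a unit vector, gives $\mathrm{Gap}_n\ge r_0\langle F(\bar z_n),v\rangle$. Thus $\|F(\bar z_n)\|\le\mathrm{Gap}_n/r_0$. If $F(\bar z_n)=(f_1,f_2)$, then $\bar\theta_n-\theta^*=A^{-1}f_2+A^{-1}MA^{-\top}f_1$. ∎

Combining this with Corollary 1(b), both on-policy and off-policy, we have with probability at least $1-\delta$
$$\|V-\bar v_n\|_\xi\le\|V-\Phi\theta^*\|_\xi+O\big((\ell/n)^{1-1/p}\big).$$
The first term is the approximation error of the TD fixed point. No algorithm can improve the order of the second. Indeed, with one state and $\gamma=0$, the problem is to estimate a mean under a $p$-th moment bound, and the minimax deviation for that problem has order $(\ell/n)^{1-1/p}$ (Devroye et al., 2016).

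## 5 EXACT TAIL BEHAVIOR

### 5.1 POISSON TAILS FOR THE CONVENTIONAL STEP SIZE

We first show that the Poisson form of (7) describes the algorithm itself.

**Proposition 2.** *Fix $p\in(1,2]$ and $c>0$, and let $\alpha=cn^{-1/p}$. There are off-policy problems, one for each large $n$, with*
$$d=1,\quad|r_t|\le1,\quad\mathbb E\rho_t^p\le2,\quad A=C=M=1,\quad\theta^*=0,\quad Z=[-1,1]^2,$$
*for which $2\alpha n\,\bar\theta_n$ converges in distribution to $N_+-N_-$. Here $N_+$ and $N_-$ are independent Poisson variables of mean $c^p/2$.*

*Proof.* See Appendix A. ∎

We have $\mathbb P(N_+-N_-=k)\ge e^{-c^p}(c^p/2)^k/k!=e^{-(1+o(1))k\log k}$. For small $\delta$ and large $n$, the value error on these problems therefore exceeds a constant times $(\ell/\log\ell)\,n^{-(1-1/p)}$ with probability greater than $\delta$. Hence Corollary 1(a) and the performance bound that follows from it are tight.

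### 5.2 GAUSSIAN TAILS FOR LARGER STEP SIZES

Let $\zeta_t=\hat b_t-\hat A_t\theta^*$, and let $\Sigma=A^{-1}\,\mathbb E[\zeta_t\zeta_t^\top]\,A^{-\top}$. This is the covariance in the central limit theorem for LSTD.

**Theorem 2.** *Fix a problem satisfying Assumption 1 with $p=2$ and Assumption 2. Let $\ell_n\to\infty$ with $\ell_n/n\to0$, and let $\alpha=c\sqrt{\ell_n/n}$ for any fixed $c>0$. Then, for every $x>0$ and $v\in\mathbb R^d$,*
$$\lim_{n\to\infty}\frac1{\ell_n}\log\mathbb P\Big(v^\top(\bar\theta_n-\theta^*)>x\sqrt{\ell_n/n}\Big)=-\frac{x^2}{2\,v^\top\Sigma v},$$
$$\lim_{n\to\infty}\frac1{\ell_n}\log\mathbb P\Big(\|\bar v_n-\Phi\theta^*\|_\xi>x\sqrt{\ell_n/n}\Big)=-\frac{x^2}{2\,\|C^{1/2}\Sigma C^{1/2}\|},$$
*where $x^2/0=\infty$.*

*Proof.* See Appendix B. ∎

These are the exponents of an estimator with law exactly $\mathcal N(\theta^*,\Sigma/n)$. They do not depend on $D$, $M$ or $c$, so the step size requires no knowledge of the variance.

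LSTD does not have this property. With one state, one action and $\gamma=0$, it returns the sample mean $\bar r$. For symmetric rewards, $\mathbb P(\bar r>t)\ge\frac12\mathbb P(r_1>nt)$. If the rewards have a polynomial tail, the corresponding limit is $0$ whenever $\ell_n/\log n\to\infty$.

## 6 FURTHER ANALYSIS

### 6.1 ONLINE LEARNING WITH ELIGIBILITY TRACES

Consider one trajectory, $s_t'=s_{t+1}$, of a finite MDP with bounded rewards. Assume that the behavior chain is irreducible and aperiodic, with stationary distribution $\xi$. For $\lambda\in[0,1]$, the saddle-point form of GTD($\lambda$) (see Yu, 2017) is (2) with
$$e_1=\phi_1,\quad e_t=\gamma\lambda\rho_{t-1}e_{t-1}+\phi_t,\qquad\hat A_t=\rho_te_t\Delta\phi_t^\top,\qquad\hat b_t=\rho_tr_te_t .$$
Let $P$ and $R^\pi$ be the transition matrix and mean reward of $\pi$, and let $\Xi=\mathrm{diag}(\xi)$. We now define $L$, $F$ and $\theta^*$ using
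$$A=\Phi^\top\Xi(I-\gamma\lambda P)^{-1}(I-\gamma P)\Phi,\qquad b=\Phi^\top\Xi(I-\gamma\lambda P)^{-1}R^\pi .$$
Choose $p\in(1,2]$ such that
$$\gamma\lambda\max_s\big(\mathbb E[\rho_t^p\mid s_t=s]\big)^{1/p}<1.\tag{8}$$
Such a $p$ exists for every $\lambda$ and every pair of policies, because the left side tends to $\gamma\lambda$ as $p\downarrow1$.

**Theorem 3.** *Let $\alpha=n^{-1/p}$. There is a constant $c$, independent of $n$ and $\delta$, such that with probability at least $1-\delta$,*
$$\mathrm{Gap}_n\le c\,\log^3(en/\delta)\;n^{-(1-1/p)} .$$
*Under Assumption 2, a bound of the same form holds for $\|\bar v_n-\Phi\theta^*\|_\xi$.*

*Proof.* See Appendix C. ∎

### 6.2 LEARNING WITH CORRUPTED SAMPLES

Return to i.i.d. data. Suppose that an adversary, who sees the past and the current sample, replaces at most $K$ samples or weights by arbitrary values. In the proof of Theorem 1, let $w_t$ be the noise of the clean sample at the current iterate. Then (6) still holds, and $J_t\le I_t$ at all but $K$ steps. The threshold in (7) therefore increases by only $KD^2/(2\alpha n)$. Consequently, if $\ell+K\le n$, Corollary 1(b) holds with $\ell+K$ in place of $\ell$, in both the step size and the bound.

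### 6.3 MIRROR MAPS AND LAZY PROJECTION

Let $\omega$ be continuously differentiable and 1-strongly convex on $Z$ for some norm, with Bregman divergence $B_\omega$. A proximal step from $z$ to $z'$ along $g$ satisfies (Nemirovski et al., 2009)
$$\alpha\langle g,z-u\rangle\le B_\omega(u,z)-B_\omega(u,z')+\tfrac12\alpha^2\|g\|_*^2 .$$
Put $D^2=2\max_{Z\times Z}B_\omega$ and $J_t=\mathbf 1\{z_{t+1}\ne z_t'\}$, and measure $F$ and $w_t$ in the dual norm. The proofs of Lemma 1 and Theorem 1 then apply unchanged to stochastic mirror descent.

They do not extend to dual averaging, which projects the running sum of the updates and so retains every outlier. Consider minimizing $|x|$ on $[-1,1]$ with
$$S_1=0,\qquad x_t=\Pi_{[-1,1]}(S_t),\qquad S_{t+1}=S_t-n^{-1/2}(\operatorname{sign}x_t+w_t),$$
where $\operatorname{sign}0=0$. Let $n$ be even, and let $m$ be an integer with $8\sqrt n\le m\le n/2$. Let $w_t=\pm m$ with probability $1/(2m^2)$ each and $w_t=0$ otherwise, so that the variance is one.

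With probability at least $\delta=n/(3m^2)$, exactly one $w_t$ is nonzero and it occurs in the first half of the run. The iterate then stays at one endpoint for at least $m/2$ steps and never changes sign. Hence $|\bar x_n|\ge m/(2n)=(12n\delta)^{-1/2}$. The two kinds of projection have the same rate in expectation (Z. Liu, 2025), but exponentially different dependence on the confidence level.

## 7 SUMMARY

The projection and averaging in the revised GTD algorithms already make them robust to heavy tails. One moment of order above one gives Poisson-type tails, and a suitable step size gives the optimal deviation bound. Two moments give Gaussian moderate deviations with the covariance of LSTD.

The results rely on a bounded feasible set, and the optimal dependence on $\delta$ uses a step size that depends on $\delta$. Theorem 2 is asymptotic for a fixed problem, and we do not claim that the exponents in Theorem 3 are optimal. A version of Theorem 2 for eligibility traces is a natural next step.

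## A PROOF OF PROPOSITION 2

Take one state, $\phi=1$, $\gamma=0$ and $z_1=0$. There are three actions, with rewards $+1$, $-1$ and $0$. Each of the first two, which we call rare, has probability $\alpha^p/2$ under $\pi_b$ and $\alpha^{p-1}/4$ under $\pi$. Their weight is $1/(2\alpha)$. The third action has weight
$$a=\frac{1-\alpha^{p-1}/2}{1-\alpha^p},$$
which tends to $1$ and is at most $1$ for large $n$. Thus $\mathbb E\rho_t^p\le2$, $A=C=M=1$ and $b=0$.

Before projection, the third action multiplies $z$ by $I-\alpha B$, where
$$B=\begin{pmatrix}0&-a\\a&1\end{pmatrix}.$$
Since $B+B^\top\succeq0$, we have $\|I-\alpha B\|\le1+O(\alpha^2)$. The eigenvalues of $B$ tend to the distinct values $(1\pm i\sqrt3)/2$, so also $\|(I-\alpha B)^j\|=O(e^{-\alpha j/4})$ uniformly in $j$. Together these bounds give $\sup_j\|(I-\alpha B)^j\|=1+o(1)$.

The counts of the two rare actions converge jointly in law to $(N_+,N_-)$. Since $\alpha n\to\infty$, we have $1/\alpha\ll\sqrt{n/\alpha}\ll n$. With probability tending to one, the rare steps are therefore at least $\sqrt{n/\alpha}$ apart from each other and from time $n$. Work on this event, with the number of rare steps bounded by an arbitrary constant.

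By induction, the iterate is $o(1)$ just before each rare step. That step maps
$$(\theta,y)\mapsto\big(\theta+y/2,\ y+(\pm1-\theta)/2-\alpha y\big)=(0,\pm\tfrac12)+o(1).$$
The following iterates have norm at most $\frac12+o(1)$, so they are never projected, and they decay to $o(1)$ before the next rare step or the end of the run. Summing the geometric series, their contribution to $\alpha\sum_tz_t$ is
$$B^{-1}(0,\pm\tfrac12)+o(1)=(\pm\tfrac12,0)+o(1).$$
Adding these contributions proves the claim. ∎

## B PROOF OF THEOREM 2

Rescaling $\ell_n$ and $x$, we may assume that $\ell:=\ell_n=n\alpha^2$. Translate $\theta$ so that $z^*=0$. Constants hidden in $\lesssim$, $O$ and $o$ depend on the fixed problem.

Call a sequence $U_n$ *negligible* if
$$\ell^{-1}\log\mathbb P(\|U_n\|>\varepsilon\ell)\to-\infty\quad\text{for every }\varepsilon>0 .$$
Deterministic $o(\ell)$ sequences are negligible, as are finite sums of negligible sequences. We use the following criterion.

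> **(N)** Suppose that adapted scalars $X_t$ are uniformly $o(1)$, and that $\sum_t\mathbb E_{t-1}X_t$ and $\sum_t\mathbb E_{t-1}X_t^2$ are negligible. Then $\sum_tX_t$ is negligible.

To prove it, recall Freedman's (1975) inequality. A martingale $S$ with increments bounded by $h$ and predictable variation $W$ satisfies
$$\mathbb P(|S|\ge\varepsilon\ell,\ W\le\varepsilon'\ell)\le2\exp\Big(-\frac{\varepsilon^2\ell}{2\varepsilon'+2h\varepsilon}\Big).$$
Apply this to the centered sum, for which $h=o(1)$, and let $\varepsilon'$ be arbitrarily small.

**Truncation.** Since $\mathbb E\kappa_t^2<\infty$ and $\alpha\to0$, we can choose $\eta_n\to0$ so slowly that $I_t=\mathbf 1\{\alpha\kappa_t>\eta_n\}$ satisfies $\mathbb E[\kappa_t^2I_t]=o(\eta_n^2)$. Then
$$\mathbb EI_t=o(\alpha^2),\qquad\mathbb E[\kappa_tI_t]=o(\alpha).$$
The count $N=\sum_tI_t$ has mean $o(\ell)$, so it is negligible by Lemma 2.

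Put $\tilde w_t(z)=(1-I_t)(\hat F_t(z)-F(z))$ and $\tilde w_t=\tilde w_t(z_t)$, and use the notation of Section 3. Then $J_t\le I_t$, and uniformly in $t$,
$$\alpha\|g_t\|=o(1),\qquad\mathbb E_{t-1}\|g_t\|^2\lesssim1,\qquad\sup_{z\in Z}\|\mathbb E\tilde w_t(z)\|=o(\alpha).$$
For any bounded predictable vectors $q_t$, criterion (N) shows that
$$\alpha\sum_t\big(\alpha^2\|g_t\|^2+\alpha\langle\tilde w_t,q_t\rangle\big)\quad\text{is negligible},\tag{9}$$
because the conditional means and second moments of its terms sum to $O(\alpha\ell)$.

**Step 1: $\alpha^2\sum_t\|z_t\|^2$ is negligible.** Take $u=0$ in (5), sum over $t$, and multiply by $\alpha$. Since $\langle F(z),z\rangle=\|y\|_M^2$, it follows from (9) that $\alpha^2\sum_t\|y_t\|^2$ is negligible.

Next fix $\beta>0$ so small that $h_t=-\beta A\theta_t$ always lies in $Y$. The projection acts separately on the two blocks, so (5) also holds for the $y$-block alone. With comparator $h_t$, it gives
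$$2\alpha\langle g_t^y,y_t-h_t\rangle\le\|y_t-h_t\|^2-\|y_{t+1}-h_{t+1}\|^2+2D\|h_{t+1}-h_t\|+\alpha^2\|g_t\|^2+D^2I_t ,\tag{10}$$
where $g_t^y$ is the $y$-block of $g_t$. The noise-free part of the inner product satisfies
$$\langle A\theta_t+My_t,\ y_t+\beta A\theta_t\rangle\ge\tfrac\beta2\|A\theta_t\|^2-O(\|y_t\|^2).$$
The update of $\theta$ gives $\|h_{t+1}-h_t\|\lesssim I_t+\alpha(1-I_t)\kappa_t\|y_t\|$. The sum $\alpha^2\sum_t(1-I_t)\kappa_t\|y_t\|$ is negligible by (N). Indeed, its conditional second moments sum to $O(\alpha^2\ell)$, and its conditional means sum to at most a constant times
$$\alpha^2\sum_t\|y_t\|\le\Big(\ell\cdot\alpha^2\sum_t\|y_t\|^2\Big)^{1/2}.$$
Summing (10), multiplying by $\alpha$ and using (9), we find that $\alpha^2\sum_t\|A\theta_t\|^2$ is negligible. As $A$ is non-singular, Step 1 follows.

**Step 2: the total effect of the projection is negligible.** Let $\nu_t=z_t-\alpha g_t-z_t'$, and define $\Psi(z)=(\|z\|-r_0/2)_+^2$. This function is convex, with 2-Lipschitz gradient
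$$\nabla\Psi(z)=2\Big(1-\frac{r_0}{2\|z\|}\Big)_+z .$$
If $\nu_t\ne0$, it is an outward normal to $Z$ at the boundary point $z_t'$. In that case $\|z_t'\|\ge r_0$ and $\langle z_t',\nu_t\rangle\ge r_0\|\nu_t\|$. Convexity therefore gives
$$r_0\|\nu_t\|\le\Psi(z_t-\alpha g_t)-\Psi(z_t').$$
For large $n$ we have $\alpha\|g_t\|\le r_0/4$, and hence
$$\Psi(z_t-\alpha g_t)\le\Psi(z_t)-\alpha\langle\nabla\Psi(z_t),g_t\rangle+\alpha^2\|g_t\|^2\,\mathbf 1\{\|z_t\|>r_0/4\}.$$
Moreover, $\langle\nabla\Psi(z),F(z)\rangle\ge0$ and $\Psi(z_{t+1})-\Psi(z_t')\le D^2I_t$. Summing over $t$,
$$r_0\sum_t\|\nu_t\|\le D^2(1+N)+\sum_t\Big[\alpha^2\|g_t\|^2\mathbf 1\{\|z_t\|>r_0/4\}-\alpha\langle\nabla\Psi(z_t),\tilde w_t\rangle\Big].$$
The bracketed terms are uniformly $o(1)$. Their conditional means and second moments are $O(\alpha^2\|z_t\|^2)+o(\alpha^2)$. By Step 1 and (N), $\sum_t\|\nu_t\|$ is negligible.

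**Step 3: linearization.** The identity
$$\alpha\sum_tg_t=z_1-z_{n+1}-\sum_t\nu_t+\sum_t(z_{t+1}-z_t')$$
shows that $\alpha\sum_tg_t$ is negligible, since the last sum has norm at most $DN$.

We also have $\|\tilde w_t(z_t)-\tilde w_t(0)\|\lesssim(1-I_t)\kappa_t\|z_t\|$. Step 1 and (N), applied to each coordinate, show that $\alpha\sum_t(\tilde w_t(z_t)-\tilde w_t(0))$ is negligible. Hence $\alpha nF(\bar z_n)+\alpha\sum_t\tilde w_t(0)$ is negligible.

Now $\tilde w_t(0)=(0,-(1-I_t)\zeta_t)$. Inverting $F$ as in Proposition 1, we conclude that
$$\alpha n(\bar\theta_n-\theta^*)-\alpha\sum_t(1-I_t)A^{-1}\zeta_t\quad\text{is negligible}.\tag{11}$$

**Step 4: the limit.** Let $S_n=\alpha\sum_t(1-I_t)v^\top A^{-1}\zeta_t$. Its terms are i.i.d. and uniformly $o(1)$, with mean $o(\alpha^2)$ and second moment $\alpha^2(v^\top\Sigma v+o(1))$. A Taylor expansion gives
$$\ell^{-1}\log\mathbb Ee^{sS_n}\to s^2\,v^\top\Sigma v/2\qquad\text{for every }s\in\mathbb R .$$
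This limit is finite and differentiable. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives
$$\ell^{-1}\log\mathbb P(S_n>x\ell)\to-\frac{x^2}{2\,v^\top\Sigma v}.$$
By (11) and continuity in $x$, the same limit holds with $\alpha n\,v^\top(\bar\theta_n-\theta^*)$ in place of $S_n$. Since $\ell/(\alpha n)=\sqrt{\ell/n}$, this is the first claim.

For the second claim, write $\|\bar v_n-\Phi\theta^*\|_\xi=\max_{\|u\|=1}u^\top C^{1/2}(\bar\theta_n-\theta^*)$. A top eigenvector of $C^{1/2}\Sigma C^{1/2}$ gives the lower bound. A union bound over a finite $\varepsilon$-net of the sphere gives the upper bound as $\varepsilon\to0$. ∎

## C PROOF OF THEOREM 3

Let $\ell=\log(en/\delta)$ and $m=\lceil c_1\ell\rceil$, where $c_1$ is a large constant depending on the problem. Let $\mathcal F_t$ be generated by the first $t$ transitions. Constants hidden in $\lesssim$ do not depend on $n$ or $\delta$.

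**Finite memory.** The trace is
$$e_t=\sum_{j=0}^{t-1}(\gamma\lambda)^j\rho_{t-j}\cdots\rho_{t-1}\,\phi_{t-j}.$$
Let $e_t^\circ$ keep only the terms with $j<m$, and let $\hat F_t^\circ$ be the operator built from it. Put $\epsilon_t=\|e_t-e_t^\circ\|$. Products of consecutive weights have mean one, so $\mathbb E\sum_t\epsilon_t\lesssim n(\gamma\lambda)^m$. By Markov's inequality, the event $\mathcal E=\{\sum_t\epsilon_t\le1\}$ has probability at least $1-\delta/2$.

Put $\kappa_t^\circ=1+\|e_t^\circ\|$. On $Z$, the map $\hat F_t^\circ-F$ has norm and Lipschitz constant $\lesssim\kappa_t^\circ$. For $t>2m$, we have
$$\mathbb E[(\kappa_t^\circ)^p\mid\mathcal F_{t-2m}]\lesssim1,\qquad\sup_{z\in Z}\big\|\mathbb E[\hat F_t^\circ(z)\mid\mathcal F_{t-2m}]-F(z)\big\|\le1/n.\tag{12}$$
The first bound follows from (8) and Minkowski's inequality. For the second, note that
$$\mathbb E[\rho_te_t^\circ\Delta\phi_t^\top\mid\mathcal F_{t-2m}]=\sum_{j<m}(\gamma\lambda)^j\Phi^\top\Xi_{t-j}P^j(I-\gamma P)\Phi ,$$
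where $\Xi_{t-j}$ is the diagonal matrix of the conditional law of $s_{t-j}$. The chain has had at least $m$ steps to mix, so this expression differs from $A$ by an amount exponentially small in $m$. The same argument applies to $b$ and $M$.

**Pathwise bound.** Define
$$x_t=\min(1,\alpha\kappa_t^\circ),\qquad I_t=\mathbf 1\{\alpha\kappa_t^\circ>1\},\qquad\tilde w_t(z)=(1-I_t)(\hat F_t^\circ(z)-F(z)),$$
and let $H_t(z,u)=\alpha\langle\tilde w_t(z),u-z\rangle$. Apply Lemma 1 with $\tilde w_t=\tilde w_t(z_t)$. We have $J_t\lesssim x_t^2+\epsilon_t$ and $n\alpha^2\le1$. On $\mathcal E$, therefore,
$$\alpha n\,\mathrm{Gap}_n\le O\Big(1+\sum_tx_t^2\Big)+\sum_tH_t(z_t,u_t).$$
On $Z\times Z$, the function $H_t$ has absolute value and Lipschitz constant $\lesssim x_t$. The pair $(z_t,u_t)$ moves by $\lesssim x_t+\epsilon_t$ at step $t$.

For $t>2m$, replace $H_t(z_t,u_t)$ by $H_t^\circ=H_t(z_{t-2m+1},u_{t-2m+1})$. Since $2x_tx_i\le x_t^2+x_i^2$, the total cost of these replacements on $\mathcal E$ is $\lesssim m(1+\sum_tx_t^2)$. Using $x_t\le1$ for $t\le2m$, we obtain
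$$\alpha n\,\mathrm{Gap}_n\le O\Big(m^2+m\sum_{t>2m}x_t^2\Big)+\sum_{t>2m}H_t^\circ .\tag{13}$$

**Concentration.** The arguments of $H_t^\circ$ are $\mathcal F_{t-2m}$-measurable. Also, $\alpha^p=1/n$, and both $x_t^2$ and $\alpha\kappa_t^\circ I_t$ are at most $(\alpha\kappa_t^\circ)^p$. By (12), the bounded variables $x_t^2$ and $H_t^\circ$ thus have conditional means and second moments $\lesssim1/n$ given $\mathcal F_{t-2m}$.

Split each sum in (13) into its $2m$ residue classes modulo $2m$. After rescaling by a constant, Lemma 2 applies within each class with $\mu=O(1)$. Each class sum is therefore at most $O(\log(8m/\delta))=O(\ell)$, except with probability $\delta/(8m)$.

A union bound over the $4m$ class sums and the complement of $\mathcal E$ shows that, with probability at least $1-\delta$,
$$\alpha n\,\mathrm{Gap}_n\lesssim m^2\ell\lesssim\ell^3 .$$
Since $\alpha n=n^{1-1/p}$, this is the first claim. The second follows from Proposition 1. ∎
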